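# Invertible generative models as sundials: one latent norm can be nearly Bayes optimal for all measurement matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invertible generator is trained once and then reused across inverse problems, by selecting the signal of smallest latent norm that fits the measurements. This rule is Bayes optimal for a linear generator. For other generators it is a heuristic, and its performance is not determined by the generated distribution. We ask how well it can perform. For every smooth, positive, rapidly decaying prior and every $\varepsilon>0$, we construct one generator with exactly that distribution whose expected squared error is at most $1+\varepsilon$ times the Bayes error, for every noiseless measurement matrix of rank at least two. The rank condition cannot be removed. We also classify the cases of exact optimality, in which every latent sphere must be mapped to an ellipsoid. Finally, we show that for priors as simple as a mixture of two Gaussians, excess error $\varepsilon$ forces derivatives of size exponential in $1/\varepsilon$.

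## 1 Introduction

Generative priors separate the modeling of signals from the process that measures them (Bora et al., 2017). Asim et al. (2020) proposed using an invertible generator $G$ for this purpose. Such a generator can produce every signal, so it must be paired with a way of ranking the signals that fit the data. They rank by the latent norm $\|G^{-1}(x)\|$, as a proxy for likelihood. Their theory, and its recent extension by Li and Hand (2026), concerns linear $G$. In the invertible linear case, the minimum-norm estimate, the most likely feasible signal, and the posterior mean coincide.

For a non-Gaussian prior, any fixed ranking appears to be a severe restriction. The posterior mean assigns a point to every affine subspace, and the subspaces of codimension $m$ have $m(n-m+1)$ parameters. A latent norm is one scalar function of $n$ variables. Its sublevel sets must also be topological balls of prescribed probabilities.

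Several results relate regularization to posterior means. Gribonval (2011) and Gribonval and Machart (2013) show that, under Gaussian noise, the posterior mean solves a penalized least squares problem. Their penalty depends on the problem being solved. Alberti et al. (2021) show that the best quadratic penalty is independent of the measurement operator, but it attains only the error of the best affine estimator; see also Banert et al. (2025). Liu (2026) studies whether one penalty can serve two noise levels. Posterior sampling uses one prior for all operators (Jalal et al., 2021), and has twice the Bayes squared error.

In this paper, we ask how much accuracy is lost by fixing one latent norm before the measurement matrix is known. We use the familiar fact that a distribution has many invertible generators (Hyvärinen and Pajunen, 1999). Our results are the following.

- The loss can be made arbitrarily small, uniformly over all matrices of rank at least two, without changing the generated distribution. To our knowledge, this was not known even for unrestricted regularizers.
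- At rank one, the ratio to the Bayes error can be arbitrarily large for every generator.
- At each rank $2\le m<n$, we characterize the priors and latent norms with zero loss. They include priors that are not elliptical.
- If the prior has no center, in a sense defined below, a generator with derivative bound $L$ has excess error at least of order $1/\log L$.

## 2 Method

Let $n\ge3$, and let $p$ be a positive probability density in the Schwartz class on $\mathbb R^n$. Finite mixtures of nondegenerate Gaussians are examples. A *generator* of $p$ is a $C^\infty$ diffeomorphism $G$ of $\mathbb R^n$ such that $G(z)\sim p$ for $z\sim\mathcal N(0,I_n)$. We write $B_r$ and $B_r^\circ$ for the closed and open balls of radius $r$ about the origin.

We observe $Ax_0$, where $x_0\sim p$. This is the same as observing the affine subspace $E=x_0+K$, where $K=\ker A$. We call $E$ a *flat* and $K$ its *direction*. Let $\mathcal F_m$ be the manifold of flats of codimension $m$. We compare
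$$
\hat x_G(E)\in\operatorname*{arg\,min}_{x\in E}\|G^{-1}(x)\|
\qquad\text{and}\qquad
c(E)=\frac{\int_E x\,p(x)\,dx}{\int_E p(x)\,dx}. \tag{1}
$$
The first is the point that Asim et al. aim to approximate by optimizing from $z=0$. Our results hold for every measurable way of breaking ties. The second is the posterior mean, and it is continuous in $E$. Their expected squared errors satisfy
$$
\operatorname{err}_G(A)=\operatorname{mmse}(A)+\mathbb E_{x_0}\|\hat x_G(E)-c(E)\|^2. \tag{2}
$$

We call $G$ *exact at rank $m$* if $c(E)$ minimizes the latent norm on every $E\in\mathcal F_m$. The flats on which this happens form a closed set. Hence $G$ is exact whenever the last term of (2) vanishes for almost every $m\times n$ matrix.

A point $x$ is a *center* of $p$ at rank $m$ if $c(E)=x$ for all $E\in\mathcal F_m$ through $x$. If $G$ is exact, then $G(0)$ is a center.

### 2.1 Outline of the Construction

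The estimate $\hat x_G(E)$ is the point at which the growing sets $G(B_r)$ first touch $E$. We therefore want a set that most flats meet near their own posterior mean and nowhere else. Each small part of this set should block flats in some directions and be nearly transparent in the others.

Sets with prescribed shadows go back to Davies (1952) and Falconer (1986), whose theorem gives the digital sundial. We use the classical Venetian blind construction behind Falconer's theorem; see Chang et al. (2023) for an account. That theorem concerns almost every direction, so we prove the version we need for every direction. We then join the slats by thin tubes to form a topological ball, nest one such ball for each rank, and correct the distribution by the method of Moser (1965).

## 3 Applications

Two examples show what a good ranking has to overcome.

### 3.1 Compressive Sensing with an Imbalanced Prior

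Consider a majority and a minority group,
$$
p=\tfrac23\mathcal N(0,I_n)+\tfrac13\mathcal N(e_1,I_n). \tag{3}
$$
This prior has no center at any rank $2\le m<n$. To see this, let $w$ be the posterior weight of the second component given $x+K$, and let $\mathcal P_K$ be the orthogonal projection onto $K$. Then $c(x+K)=x$ exactly when $\mathcal P_K(x-we_1)=0$. The directions $K\subset e_1^\perp$ force a center to have the form $x=te_1$. All other directions force $w=t$. But
$$
\log\frac{w}{1-w}=-\log2+\left(t-\tfrac12\right)\|\mathcal P_{K^\perp}e_1\|^2 .
$$
This is independent of $K$ only if $t=1/2$, and then $w=1/3$.

The density (3) is strictly log-concave, and its unique mode is not a center. Ranking by true likelihood therefore has positive average excess error under Gaussian measurements. By Theorem 1 below, a suitable latent norm does strictly better.

### 3.2 A Single Measurement

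Asim et al. observe that paths between modes contain implausible signals of small latent norm. At rank one, these paths are an unavoidable obstruction.

**Proposition 1.** *For every $C$ there is a mixture of three Gaussians such that each of its generators satisfies $\operatorname{err}_G(A)\ge C\operatorname{mmse}(A)$ for some $A$ of rank one.*

*Proof.* Let $p=\frac13\sum_{i=1}^3\mathcal N(e_i,\tau^2I_n)$. Let $A_3=(e_1-e_2)^{\mathrm T}$, and define $A_1,A_2$ cyclically. Each $A_i$ takes distinct values at the three means, so $\operatorname{mmse}(A_i)\to0$ as $\tau\to0$.

Suppose that, for each $i$, the estimator for $A_i$ has an output $x_i$ with $\|x_i-e_i\|\le1/4$. By symmetry, assume that $x_3$ has the largest latent norm. We have $A_3x_2<A_3x_3<A_3x_1$. So the image of the open latent segment from $G^{-1}(x_1)$ to $G^{-1}(x_2)$ meets $\{x:A_3x=A_3x_3\}$. By strict convexity, it does so at a smaller latent norm than that of $x_3$, a contradiction.

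Hence, for some $i$, we have $\operatorname{err}_G(A_i)\ge\mathbb P(\|x_0-e_i\|\le1/8)/64$. This bound tends to $1/192$. ∎

## 4 Theory

Our main theorem shows that the obstruction disappears with a second measurement. A *rule* is a continuous map $f:\bigcup_{m=2}^{n-1}\mathcal F_m\to\mathbb R^n$ with $f(E)\in E$.

**Theorem 1.** *Let $\varepsilon>0$.*

*(a) There is a generator $G$ of $p$ such that, for every matrix $A$ of rank at least two,*
$$
\operatorname{mmse}(A)\le\operatorname{err}_G(A)\le(1+\varepsilon)\operatorname{mmse}(A).
$$

*(b) For every rule $f$ there is a generator $G$ of $p$ such that, whenever $2\le\operatorname{rank}A<n$,*
$$
\mathbb P_{x_0}\big(\|\hat x_G(E)-f(E)\|>\varepsilon\big)\le\varepsilon,\qquad E=x_0+\ker A .
$$

There is no exceptional set of matrices. The same generator serves for Gaussian measurements, inpainting masks and partial Fourier measurements.

We next determine when $\varepsilon=0$ is possible. Let $\psi_m(t)=\mathbb E e^{it\theta_1}$, where $\theta$ is uniform on the unit sphere of $\mathbb R^m$. The next two theorems apply to every smooth diffeomorphism $G$, whether or not it generates $p$.

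**Theorem 2.** *Let $2\le m<n$. Then $G$ is exact at rank $m$ if and only if both of the following hold.*

*(i) For each $s>0$, the map $G$ sends the sphere of radius $s$ onto an ellipsoid $\{x:(x-b_s)^{\mathrm T}\Sigma_s^{-1}(x-b_s)=1\}$.*

*(ii) There is a probability measure $\nu$ on $(0,\infty)$ such that, for all $\xi\in\mathbb R^n$,*
$$
\mathbb E e^{i\langle\xi,x_0\rangle}=\int e^{i\langle\xi,b_s\rangle}\,\psi_m\Big(\sqrt{\xi^{\mathrm T}\Sigma_s\xi}\Big)\,d\nu(s). \tag{4}
$$

**Corollary 1.** *Let $2\le m<n$. A prior with i.i.d. symmetric coordinates admits an exact diffeomorphism at rank $m$ only if it is Gaussian. On the other hand, some priors with no point of symmetry admit one.*

The last theorem gives a cost for approaching the Bayes error.

**Theorem 3.** *Suppose $2\le m<n$ and $p$ has no center at rank $m$. There are a ball $B^+$ and a constant $\kappa>0$, depending only on $p$ and $m$, with the following property. If $F=G^{-1}$ satisfies $\|DF\|,\|(DF)^{-1}\|,\|D^2F\|\le L$ on $B^+$, where $L\ge2$, then*
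$$
\mathbb E_A\big[\operatorname{err}_G(A)-\operatorname{mmse}(A)\big]\ge\frac{\kappa}{\log L}
$$
*for $A\in\mathbb R^{m\times n}$ with i.i.d. $\mathcal N(0,1)$ entries.*

For the prior (3), every generator satisfying Theorem 1(a) therefore has $L\ge e^{\kappa'/\varepsilon}$, for a constant $\kappa'>0$. The proofs are in the Appendix.

## 5 Discussion

We have shown that fixing a latent norm in advance imposes no positive lower bound on the excess error of noiseless recovery from two or more measurements. Zero excess error requires ellipsoidal level sets, and small excess error can require very irregular generators.

*Should the latent norm be judged by how well it tracks likelihood?*
Not if the goal is squared error. For the prior (3), some latent norms outperform the likelihood itself.

*Can likelihood training identify a good generator?*
The population likelihood is the same for all generators of $p$. Some are nearly Bayes optimal. Others have arbitrarily large average error under Gaussian measurements: apply Theorem 1(b) to the rule that projects $te_1$ onto $E$, with $t$ large. Any preference among them must come from the architecture, the optimizer or an additional objective.

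*What remains open?*
Our results concern the global minimizer in (1) and general smooth diffeomorphisms. We do not show that gradient descent finds this minimizer, or that a Glow network of moderate size represents our generator. We also give no upper bound on $L$, so we do not know whether the rate in Theorem 3 is sharp.

## 6 Appendix

### 6.1 Proof of Theorem 1

We measure a set of flats with direction $K$ by Lebesgue measure on $K^\perp$. The *shadow* $\operatorname{sh}_K(S)$ is the measure of those that meet $S$, that is, the volume of $\mathcal P_{K^\perp}S$. It is an *$m$-shadow* if $K$ has codimension $m$. An *$m$-polyhedron* is a finite union of compact convex polytopes of dimension $m$.

For compact $S$, the function $(K,t)\mapsto\operatorname{sh}_K(S+B_t)$ is upper semicontinuous. This gives the following fact.

> **(U)** If a compact set has shadow less than $\delta$ in each direction of a compact set of directions, then so does some open neighborhood of it.

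The proof uses three lemmas, established afterwards.

**Lemma 1.** *Let $f$ be a rule, let $2\le m<n$, and let $T,\eta,\delta>0$. There are an $m$-polyhedron $S$ and an open set $U$, with $S\subset U\subset B_{T+1}$, such that:*

1. *$S$ meets every $E\in\mathcal F_m$ with $\|f(E)\|\le T$.*
2. *In each direction, the flats $E\in\mathcal F_m$ that meet $U$ at distance at least $\eta$ from $f(E)$ have measure less than $\delta$.*

**Lemma 2.** *Let $\Phi$ be a diffeomorphism compactly supported in $B_\omega^\circ$, and let $D=\Phi(B_r)$ with $0<r<\omega$. Let $S\subset B_\omega^\circ\setminus D$ be a finite disjoint union of compact convex sets. There is a finite union of segments $\Gamma\subset B_\omega^\circ$ with the following property. For every open $V\supset D\cup S\cup\Gamma$, there are $r'\in(r,\omega)$ and a diffeomorphism $\Phi'$ compactly supported in $B_\omega^\circ$ such that $\Phi'=\Phi$ on $B_r$ and $S\subset\Phi'(B_{r'})\subset V$.*

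**Lemma 3.** *Let $q$ be a smooth positive probability density and let $r_1>0$. Some diffeomorphism $H$ pushes $q$ to $\mathcal N(0,I_n)$ and maps each $B_r$ with $r\ge r_1$ onto a ball centered at the origin.*

*Proof of Theorem 1.* Fix a rule $f$, a radius $T\ge1$, and $\eta,\delta>0$. Put $\omega=T+2$ and $\delta_m=(2\omega)^m\delta$.

We construct a diffeomorphism $\Phi$, compactly supported in $B_\omega^\circ$, and nested sets $D_m=\Phi(B_{r_m})$ for $1\le m<n$. At the start of stage $m$, every $m$-shadow of $D_{m-1}$ will be less than $\delta_m$. Begin with the identity map and a sufficiently small ball $D_1$.

At stage $m\in\{2,\dots,n-1\}$, take $S$ and $U$ from Lemma 1 with parameter $\delta_m$. Up to a set of zero $m$-dimensional measure, $S\setminus D_{m-1}$ is a finite disjoint union of relatively open subsets of $m$-planes. It therefore contains a finite disjoint union $S'$ of closed $m$-cubes such that
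$$
S''=S\setminus(D_{m-1}\cup S')
$$
has $m$-dimensional measure less than $\delta_m$. All $m$-shadows of $S''$ are then less than $\delta_m$.

Apply Lemma 2 to $D_{m-1}$ and $S'$ to obtain $\Gamma$. Since $m\ge2$, all $m$-shadows of $\Gamma$ vanish. By (U), the set $D_{m-1}\cup\Gamma$ has a neighborhood $U'$ whose $m$-shadows are less than $\delta_m$.

By Fubini's theorem, the $(m+1)$-shadows of $D_{m-1}$ are less than $2\omega\delta_m=\delta_{m+1}$. Those of $S'\cup\Gamma$ vanish. So $D_{m-1}\cup S'\cup\Gamma$ has a neighborhood $V\subset U\cup U'$ whose $(m+1)$-shadows are less than $\delta_{m+1}$. Replace $\Phi$ by the map $\Phi'$ of Lemma 2 and set $r_m=r'$. The earlier sets are unchanged, and
$$
S'\subset D_m\subset V\subset U\cup U'. \tag{5}
$$
This completes stage $m$.

After the last stage, apply Lemma 3 to the density of $\Phi^{-1}(x_0)$ and let $G=\Phi\circ H^{-1}$. This is a generator of $p$. Each $D_m$ is a sublevel set of its latent norm, and so is each $B_t$ with $t\ge\omega$.

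Fix $K$ of codimension $m$ and use the sets from stage $m$. Outside a set of measure less than $3\delta_m$, a flat $E$ with direction $K$ misses $U'\cup S''$ and meets $U$ only within distance $\eta$ of $f(E)$. Suppose also that $\|f(E)\|\le T$. Then $E$ meets $S$, hence $S'$, hence $D_m$. Every minimizer in (1) therefore lies in $E\cap D_m$, and by (5) it is within $\eta$ of $f(E)$.

Since $p$ is Schwartz, its integrals over flats have a finite upper bound $\bar p$. Thus, for every $K$ of codimension $m$,
$$
\mathbb P\big(\|f(E)\|\le T,\ \|\hat x_G(E)-f(E)\|\ge\eta\big)\le3\bar p\,\delta_m. \tag{6}
$$
The rule $f$ is bounded on the flats meeting any given ball, so $\mathbb P(\|f(E)\|>T)\to0$ uniformly in $K$. Choosing $T$ large and then $\eta,\delta$ small proves (b).

For (a), take $f=c$. Since $c(E)\in E$ and large balls are sublevel sets,
$$
\|\hat x_G(E)\|\le\max(\omega,\|c(E)\|).
$$
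Hence $\|\hat x_G-c\|$ is at most $2\omega$ when $\|c\|\le T$, and at most $4\|c\|$ otherwise. Jensen's inequality gives $\mathbb E\|c\|^4\le\mathbb E\|x_0\|^4$. With (6), we obtain
$$
\mathbb E\|\hat x_G-c\|^2\le\eta^2+12\,\bar p\,\omega^2\delta_m+16\,T^{-2}\,\mathbb E\|x_0\|^4 .
$$
The right side can be made arbitrarily small for all $m<n$ at once.

Finally, $\operatorname{mmse}$ is a positive function of $K\ne\{0\}$, and it is lower semicontinuous by Fatou's lemma. It therefore has a positive minimum on each Grassmannian. Now (2) gives (a) for ranks below $n$. At rank $n$ both errors vanish. ∎

We turn to the supporting lemmas. Lemma 1 rests on a version of the Venetian blind construction that is uniform in the direction.

**Lemma 4.** *Let $\mathcal C\subset\mathcal F_m$ be compact, and let the open set $O\subset\mathbb R^n$ meet every flat in $\mathcal C$. Let $\mathcal D$ be a compact set of directions of codimension $m$ that contains the direction of no flat in $\mathcal C$. For every $\delta>0$, some $m$-polyhedron $S\subset O$ meets every flat in $\mathcal C$ and has $\operatorname{sh}_K(S)<\delta$ for all $K\in\mathcal D$.*

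*Proof. Step 1: the plane.* We construct a finite union of segments $P_\delta\subset[0,1]^2$, in coordinates $(a,b)$, with two properties:

- Its image under $a+\tau b$ contains $[0,1]$ for every $\tau\ge0$.
- Its image under $b-ta$ has measure less than $\delta$ for every $t\in[0,1]$.

Choose an integer $N>1/\delta$ and start with $P^0=[0,1]\times\{0\}$. To obtain $P^j$ for $1\le j\le N$, cut $P^{j-1}$ into short segments. Raise the right endpoint of each vertically until its slope is $j/N$. This can only enlarge the image of each segment under $a+\tau b$.

The horizontal lengths always sum to one. Hence the image of $P^j$ under $b-ta$ has measure at most $|t-j/N|$. As in (U), the image of some neighborhood of $P^j$ has measure less than $\delta$ whenever $|t-j/N|\le1/N$. Make all later cuts fine enough that the later sets stay in this neighborhood and in the unit square. Then $P_\delta=P^N$ has both properties.

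*Step 2: two directions.* Call a compact set $\mathcal D$ *avoidable at $K_0$* if $K_0$ has a neighborhood $\mathcal N$ such that the conclusion of the lemma holds for all $\mathcal C$, $O$ and $\delta$, provided the directions of $\mathcal C$ lie in $\mathcal N$. We show that each $K_1\ne K_0$ has a compact neighborhood avoidable at $K_0$.

Choose $u\in K_0\setminus K_1$ and $v\in K_1\setminus K_0$. Let $W$ be a common complement of $K_0+\mathbb Rv$ and $K_1+\mathbb Ru$. It has dimension $m-1$. Give the plane $\Pi=\operatorname{span}(u,v)$ linear coordinates in which $u=(1,-1)$ and $v=(2,1)$.

For $K$ near $K_0$ or $K_1$, the hyperplane $K+W$ is the kernel of a linear functional $\ell_K$. We can choose it continuously in $K$, normalized so that on $\Pi$
$$
\ell_K=a+\tau b\quad\text{near }K_0,\qquad\ell_K=b-ta\quad\text{near }K_1 .
$$
Here $\tau=1$ at $K_0$ and $t=1/2$ at $K_1$. Take compact neighborhoods $\mathcal N$ of $K_0$ and $\mathcal D$ of $K_1$ on which $\tau\ge0$ and $t\in[0,1]$, respectively.

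Let $P'=P_\delta-(1/2,0)\subset\Pi$, and let $S_\delta=P'+Q$ for a large cube $Q\subset W$ centered at zero. Choose $\rho>0$ such that $|\ell_K|\le1/2$ on $B_\rho$ for all $K\in\mathcal N$. For such $K$ and $x\in B_\rho$, some $x'\in P'$ has $\ell_K(x')=\ell_K(x)$. Then $x-x'\in K\oplus W$, and its $W$-component is bounded independently of $x$, $K$ and $\delta$. For a fixed sufficiently large $Q$, it follows that $x+K$ meets $S_\delta$.

For $K\in\mathcal D$, the projection of $S_\delta$ lies in a fixed ball, and $\ell_K$ maps it to a set of measure less than $\delta$. Hence $\operatorname{sh}_K(S_\delta)\le C\delta$, with $C$ independent of $K$ and $\delta$.

Given $E\in\mathcal C$, choose $x_E\in E\cap O$ and $\lambda>0$ such that $x_E+\lambda S_\delta\subset O$ for all $\delta$. This copy meets every flat in a neighborhood of $E$ in $\mathcal C$, and the neighborhood does not depend on $\delta$. Choose a finite subcover, take the union of the corresponding copies, and then take $\delta$ small.

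*Step 3: all directions.* Suppose $\mathcal D'$ and $\mathcal D''$ are avoidable at $K_0$. Construct $S'\subset O$ for $\mathcal D'$. By (U), it has a neighborhood $O'\subset O$ with shadows less than $\delta$ on $\mathcal D'$. Since $O'$ meets every flat of $\mathcal C$, we can construct $S\subset O'$ for $\mathcal D''$. Thus $\mathcal D'\cup\mathcal D''$ is avoidable at $K_0$.

By Step 2 and compactness, the set $\mathcal D$ in the lemma is avoidable at every direction of $\mathcal C$. Write $\mathcal C$ as a union of $J$ compact sets, each with directions in one of the resulting neighborhoods. Treat each with parameter $\delta/J$ and take the union. ∎

*Proof of Lemma 1.* The set $\mathcal C=\{E\in\mathcal F_m:\|f(E)\|\le T\}$ is compact, because it is closed and its flats meet $B_T$. Let $E_0\in\mathcal C$ have direction $K_0$. The continuous map $(x,K)\mapsto f(x+K)-x$ vanishes at $(f(E_0),K_0)$. Its norm is therefore less than $\eta$ on an open product neighborhood $O\times\mathcal N$, with $O\subset B_{T+1}$.

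By compactness, $\mathcal C$ is a union of compact sets $\mathcal C_1,\dots,\mathcal C_J$, with such neighborhoods $O_i\times\mathcal N_i$, where each flat of $\mathcal C_i$ meets $O_i$ and has direction in $\mathcal N_i$. Apply Lemma 4 to $\mathcal C_i$, $O_i$ and the complement of $\mathcal N_i$, and then apply (U). We obtain a polyhedron $S_i$ and an open set $U_i$, with $S_i\subset U_i\subset O_i$ and $\operatorname{sh}_K(U_i)<\delta/J$ for $K\notin\mathcal N_i$.

Let $S=\bigcup S_i$ and $U=\bigcup U_i$. The first assertion is immediate. If $E$ meets $U_i$ at distance at least $\eta$ from $f(E)$, then its direction is outside $\mathcal N_i$. Summing these shadows proves the second assertion. ∎

*Proof of Lemma 2.* Choose a point $x_i$ in each piece of $S$. Draw a segment from $x_i$ toward a point of $D$, stopping when it first reaches $D$. Let $\Gamma$ be the union of these segments.

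We may assume $V\subset B_\omega^\circ$. Choose $r'>r$ with $\Phi(B_{r'})\subset V$. Each $x_i$ is connected within $V\setminus D$ to the open shell $V_0=\Phi(B_{r'}^\circ)\setminus D$.

On a connected manifold of dimension at least two, compactly supported diffeomorphisms act transitively on tuples of distinct points. So some diffeomorphism $\Psi_1$, compactly supported in $V\setminus D$, sends all $x_i$ into $V_0$. It also sends small neighborhoods of them into $V_0$.

Cut off the vector fields $x\mapsto x_i-x$ outside disjoint neighborhoods of the convex pieces in $V\setminus D$. Their flow, run for long enough, gives a diffeomorphism $\Psi_2$ contracting the pieces into those small neighborhoods. Then $\Psi=\Psi_1\circ\Psi_2$ fixes $D$ pointwise, preserves $V$, and sends $S$ into $V_0$. Take $\Phi'=\Psi^{-1}\circ\Phi$. ∎

*Proof of Lemma 3.* Let $\varphi$ be the standard Gaussian density. Choose a smooth positive probability density $q_1$ that equals $\varphi$ near zero and equals $q$ outside a compact subset of $B_{r_1}^\circ$. Since $q-q_1$ has integral zero, it is the divergence of a smooth field $X$ compactly supported in that ball. The time-one flow of $X/((1-t)q+tq_1)$ pushes $q$ to $q_1$.

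Next apply the increasing radial map that makes the distribution of the norm agree with that under $\varphi$. It is the identity near zero, so it is a smooth diffeomorphism. Call the resulting density $q_2$.

For each $r>0$, the function $g_r(\theta)=q_2(r\theta)/\varphi(r\theta)$ has mean one on the unit sphere. Solve $\Delta h_r=g_r-1$ on the sphere, with $h_r$ of mean zero. The time-one flow of $\nabla h_r/((1-t)g_r+t)$ pushes $g_r$ to the uniform density. It depends smoothly on $r$ and is the identity for small $r$. Apply it on the sphere of radius $r$. The composition of the three maps is the required $H$. ∎

### 6.2 Proof of Theorem 2

Write $R=\|G^{-1}\|$, $o=G(0)$ and $k=n-m$. The function $R$ is smooth with nonzero gradient away from $o$. When (i) holds, $b_s$ and $\Sigma_s$ are smooth in $s$, since they are determined by the first two moments of the uniform distribution on $G(B_s)$.

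*Sufficiency.* Let $A\in\mathbb R^{m\times n}$ have rank $m$. Let $s\sim\nu$, and let $\theta$ be independent of $s$ and uniform on the unit sphere of $\mathbb R^m$. Define
$$
Y=Ab_s+(A\Sigma_sA^{\mathrm T})^{1/2}\theta,\qquad
X=b_s+\Sigma_sA^{\mathrm T}(A\Sigma_sA^{\mathrm T})^{-1/2}\theta. \tag{7}
$$
By (4), $Y$ has the law of $Ax_0$. The flat $\{Ax=Y\}$ is tangent to the ellipsoid $G(B_s)$ at $X$, so $X$ is the unique minimizer in (1). In particular, $X$ is a function of $Y$.

Since $Y$ has finite second moments for every $A$, the function $\|b_s\|^2+\|\Sigma_s\|$ is $\nu$-integrable. We may therefore take the gradient of (4). At $\xi=A^{\mathrm T}u$, it gives
$$
\mathbb E\big[x_0e^{i\langle u,Ax_0\rangle}\big]=\mathbb E\big[Xe^{i\langle u,Y\rangle}\big].
$$
Here we used $i\,\mathbb E[\theta e^{i\langle w,\theta\rangle}]=\psi_m'(\|w\|)\,w/\|w\|$. By uniqueness of Fourier transforms, $\hat x_G=c$ almost surely. Thus $G$ is exact.

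*Necessity of (i).* For $x\ne o$ and $\Theta=(v_1,\dots,v_k)\in\mathbb R^{n\times k}$ of rank $k$, define
$$
M_0=\int_{\mathbb R^k}p(x+\Theta t)\,dt,\qquad M_j=\int_{\mathbb R^k}t_j\,p(x+\Theta t)\,dt\quad(1\le j\le k).
$$
Differentiation and integration by parts give
$$
\nabla_{v_j}M_0=\nabla_xM_j,\qquad v_i\cdot\nabla_xM_j=-\delta_{ij}M_0,\qquad v_i\cdot\nabla_xM_0=0. \tag{8}
$$

Let $Z=\{M_1=\dots=M_k=0\}$. It consists of the pairs for which $x$ is the posterior mean of $x+\operatorname{range}\Theta$. It is nonempty and closed, and by (8) it is a submanifold of codimension $k$.

Exactness gives $Z\subset Z'=\{\Theta^{\mathrm T}\nabla R(x)=0\}$, which is also a submanifold of codimension $k$. The fiber of $Z'$ over $x$ consists of the $k$-frames in $T_x=\nabla R(x)^\perp$. It is connected because $k\le n-2$. Hence $Z'$ is connected, and $Z$ is open and closed in it. We conclude that $Z=Z'$.

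On $Z$, the differentials of the two defining maps therefore differ by an invertible matrix. In particular,
$$
(\nabla_xM_1,\dots,\nabla_xM_k)=\nabla^2R\,\Theta\Lambda
$$
for some $k\times k$ matrix $\Lambda$. Put $h=\Theta^{\mathrm T}\nabla^2R\,\Theta$. By (8), $h\Lambda=-M_0I_k$, so $h$ is invertible. It is positive definite because $x$ minimizes $R$ on the flat. Using (8) again,
$$
\nabla_\Theta\log M_0=-\nabla^2R\,\Theta h^{-1}=-\tfrac12\nabla_\Theta\log\det h\qquad\text{on }Z.
$$
Thus $w=2\log M_0+\log\det h$ has $\nabla_\Theta w=0$ on $Z$. Since the fibers are connected, $w=a(x)$ on $Z$ for a smooth function $a$. The chain rule along local sections of $Z$ then gives $\nabla_xw=\nabla a$ on $Z$.

Equip $T_x$ with the inner product $g=\nabla^2R$, and take $\Theta$ to be $g$-orthonormal. Differentiating $w$ in $x$ along $v_1$ and using (8), we obtain
$$
\sum_{j=1}^kD^3R[v_1,v_j,v_j]=v_1\cdot\nabla a. \tag{9}
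$$
Average (9) over $v_2,\dots,v_k$. With $\beta=(k-1)/(n-2)<1$, its left side becomes
$$
(1-\beta)\,D^3R[v_1,v_1,v_1]+\beta\operatorname{tr}_gD^3R[v_1,\cdot,\cdot].
$$
It follows that $D^3R[v,v,v]=g(v,v)\,\lambda(v)$ on $T_x$, for a linear form $\lambda$.

Write the level set through $x$ as a graph over $T_x$. The quadratic Taylor term is a nonzero multiple of $g(v,v)$. The cubic term is a linear combination of $D^3R[v,v,v]$ and $g(v,v)\nabla^2R[v,\nabla R]$. It is therefore divisible by the quadratic term, and the following classical result applies.

**Theorem (Maschke–Pick–Berwald; see Nomizu and Sasaki, 1994).** *Let a smooth connected hypersurface in $\mathbb R^n$, $n\ge3$, have nondegenerate second fundamental form. Suppose that at every point, the cubic term of its graph over the tangent plane is divisible by the quadratic term. Then it lies in a quadric.*

Our level sets are compact with definite second fundamental form, so they are ellipsoids.

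*Necessity of (ii).* Let $Q_s(x)=(x-b_s)^{\mathrm T}\Sigma_s^{-1}(x-b_s)-1$ and $P_s=-\partial_sQ_s$. Differentiating $Q_{R(x)}(x)=0$ gives $\nabla Q_s=P_s\nabla R$ on $\{R=s\}$, so $P_s>0$ there. Expanding the same identity gives, for $R(x)=s$ and $v\in T_x$,
$$
R(x+v)=s+\frac{v^{\mathrm T}\Sigma_s^{-1}v}{P_s(x+v)}+O(\|v\|^4).
$$
Hence $g=2\Sigma_s^{-1}/P_s$ and $\lambda=-3\,d\log P_s$ on $T_x$. By polarization, the left side of (9) equals $(k+2)\lambda(v_1)/3$. So $a+(k+2)\log P_s$ is constant on $\{R=s\}$.

Now let $(x,\Theta)\in Z$, and suppose that $(A^{\mathrm T},\Theta)$ is an orthogonal matrix. We have $M_0^2\det h=e^a$ and $\det(\Theta^{\mathrm T}\Sigma_s^{-1}\Theta)=\det(A\Sigma_sA^{\mathrm T})/\det\Sigma_s$. Therefore
$$
M_0=\frac{\zeta(s)}{P_s(x)\sqrt{\det(A\Sigma_sA^{\mathrm T})}} \tag{10}
$$
for a function $\zeta$ of $s$ alone. This is the density of $Ax_0$ at $Ax$.

The projected ellipsoids are strictly nested, so the map $(s,\theta)\mapsto Y$ in (7) is a bijection onto $\mathbb R^m\setminus\{Ao\}$. To find its Jacobian, note that
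$$
\min_{Ax=y}Q_s(x)=\big\|(A\Sigma_sA^{\mathrm T})^{-1/2}(y-Ab_s)\big\|^2-1 .
$$
At $y=Y$, this function vanishes and has $s$-derivative $-P_s(X)$. Differentiating along $Y(s,\theta)$ gives
$$
2\big\langle\theta,(A\Sigma_sA^{\mathrm T})^{-1/2}\partial_sY\big\rangle=P_s(X).
$$
The Jacobian is therefore $\frac12P_s(X)\sqrt{\det(A\Sigma_sA^{\mathrm T})}$. By (10), the density of $Ax_0$ in the coordinates $(s,\theta)$ is $\zeta(s)/2$. Thus $\theta$ is uniform and independent of $s$, and the law $\nu$ of $s$ does not depend on $A$. Every $\xi$ is in the row space of some such $A$, so (4) follows. ∎

*Proof of Corollary 1.* Suppose $G$ is exact. Since $Z=Z'$, the density $p$ determines $o$ and all tangent planes of the level sets. Every orthogonal symmetry of $p$ therefore permutes the level sets. It preserves enclosed volume, so it fixes each one. For i.i.d. symmetric coordinates, the ellipsoids are thus invariant under signed permutations, and so they are centered spheres. By (4), $p$ is radial. A radial product density is Gaussian.

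For the second assertion, choose a nonzero smooth function $\chi\ge0$ compactly supported in $(1,2)$. For small $\tau>0$, the map $G(z)=z+\tau\chi(\|z\|)e_1$ is a diffeomorphism satisfying (i), with $b_s=\tau\chi(s)e_1$ and $\Sigma_s=s^2I_n$. Let $\nu$ be the law of the norm of $\mathcal N(0,I_m)$. The right side of (4) is $e^{-\|\xi\|^2/2}+d_\tau(\xi)$, where
$$
d_\tau(\xi)=\int\tilde\chi(s)\big(e^{i\tau\chi(s)\xi_1}-1\big)\psi_m(s\|\xi\|)\,d\nu(s)
$$
and $\tilde\chi\in C_c^\infty((1,2))$ equals one on the support of $\chi$.

For $t\ge1$, the standard Bessel expansion gives $\psi_m(t)=\operatorname{Re}(e^{it}u(t))$, with $|u^{(j)}(t)|\le C_jt^{-j}$. For small $\tau$, the phases $\tau\chi(s)\xi_1\pm s\|\xi\|$ have $s$-derivative of size at least $\|\xi\|/2$. Integration by parts shows that $d_\tau$ decays faster than any power, uniformly in $\tau$.

Also, $d_\tau$ is entire of uniformly bounded exponential type, vanishes at zero, and tends to zero pointwise as $\tau\to0$. By the Paley–Wiener theorem and dominated convergence, its inverse transform is smooth, is supported in a fixed ball, has integral zero, and tends to zero uniformly. It is real because $d_\tau(-\xi)=\overline{d_\tau(\xi)}$.

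For small $\tau$, formula (4) therefore defines a positive Schwartz density, for which $G$ is exact. This density equals $\varphi$ outside a ball, so its only possible point of symmetry is zero. But its mean is $\tau e_1\int\chi\,d\nu\ne0$. ∎

### 6.3 Proof of Theorem 3

The logarithm comes from the energy method for average projections (Mattila, 1990). The kernel $K$ of $A$ is uniformly distributed. Let $\mathcal H(S)$ be the infimum of $\sum r_i^m$ over covers of $S$ by open balls of radii $r_i$. We use three facts from Mattila (1995, Chapters 3, 8 and 9), with constants depending only on $n$.

- **(F1)** For $u\ne0$, $\mathbb P_K(\operatorname{dist}(u,K)\le t)\le C(t/\|u\|)^m$.
- **(F2)** A compact set $S$ with $\mathcal H(S)>0$ carries a probability measure giving mass at most $Ct^m/\mathcal H(S)$ to every ball of radius $t$.
- **(F3)** If a compactly supported probability measure $\mu$ has $\mathcal I(\mu)=\iint\|x-x'\|^{-m}d\mu\,d\mu<\infty$, then its projections onto $K^\perp$ have densities $\mu_K$ for almost every $K$, and $\mathbb E_K\|\mu_K\|_{L^2}^2\le C\,\mathcal I(\mu)$.

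Below, $C$ denotes constants depending only on $p$ and $m$, and $R=\|F\|$.

*Step 1: every point is a poor estimate for many flats.* Choose an open ball $B'$ about zero that contains $c(K)$ for every linear subspace $K\in\mathcal F_m$. Let $\mathcal U$ be the set of flats meeting $B'$. It is open and relatively compact.

Every $x$ lies on some $E\in\mathcal U$ with $c(E)\ne x$. For $x\in B'$, this holds because $p$ has no center. For $x\notin B'$, take a linear subspace through $x$.

Let $B$ be a closed ball containing the $1$-neighborhood of $c(\mathcal U)$, and let $B^+=B+B_1$. By continuity and compactness, there are $\alpha,\eta\in(0,1)$ such that
$$
\mathbb P_K\big(x+K\in\mathcal U,\ \|c(x+K)-x\|>2\eta\big)\ge2\alpha\qquad\text{for all }x\in B^+. \tag{11}
$$
Call a flat *bad* if it lies in $\mathcal U$ and $\|\hat x_G(E)-c(E)\|\ge\eta$.

*Step 2: a small sublevel set.* By (F1), the probability that $x+K$ meets a compact set $S$ at distance at least $\eta$ from $x$ is at most $C\eta^{-m}\mathcal H(S)$. Fix $0<h_0<\mathcal H(B)$ with $C\eta^{-m}h_0\le\alpha$. Define
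$$
S_t=\{R\le t\}\cap B,\qquad r=\inf\{t:\mathcal H(S_t)\ge h_0\}.
$$
Every open cover of $S_r$ covers $S_t$ for some $t>r$, so $\mathcal H(S_r)\ge h_0$.

Suppose $x\in B^+$ and $t=R(x)<r$. With probability at least $\alpha$, the event in (11) holds and $E=x+K$ meets $S_t$ only within distance $\eta$ of $x$. Every minimizer on such a flat has $R\le t$. It therefore lies within $\eta$ of $x$ or outside $B$. In both cases the flat is bad. Hence
$$
\mathbb P_K(x+K\text{ is bad})\ge\alpha\qquad\text{for all }x\in B^+\cap\{R<r\}. \tag{12}
$$

*Step 3: this sublevel set is thick.* For $x,x'\in B$ with $\|x-x'\|\le L^{-2}$, Taylor's formula gives $\|F(x)-F(x')\|\ge\|x-x'\|/(2L)$. So $S_r$ is a union of at most $CL^{2n}$ sets of diameter at most $4Lr$. Since $\mathcal H(S_r)\ge h_0$, we get $r\ge L^{-C}$.

Let $\delta=L^{-C}$ with $C$ sufficiently large. We claim that every $x\in S_r$ is within $2\delta$ of the center of a ball of radius $\delta$ contained in $B^+\cap\{R<r\}$.

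If $R(x)\le r/2$, center the ball at $x$. Otherwise, $R\ge r/4$ within distance $\min(1,r/(4L))$ of $x$, and there $\|\nabla^2R\|\le L+4L^2/r$. Also, $\|\nabla R(x)\|\ge1/L$. On the ball centered at $x-2\delta\nabla R(x)/\|\nabla R(x)\|$, we therefore have
$$
R\le r-\frac{\delta}{L}+\frac92\Big(L+\frac{4L^2}{r}\Big)\delta^2<r .
$$
This proves the claim.

*Step 4: counting bad flats.* Take the measure on $S_r$ given by (F2), and spread the mass at each point uniformly over its ball from Step 3. The resulting probability measure $\mu$ is carried by $B^+\cap\{R<r\}$. It gives mass at most $Ct^m$ to balls of radius $t\ge\delta$, and its density is at most $C\delta^{m-n}$. Summing over dyadic distances gives
$$
\mathcal I(\mu)\le C\log(1/\delta)\le C\log L .
$$

Let $\mathcal B_K\subset K^\perp$ represent the bad flats with direction $K$. By (12), the Cauchy–Schwarz inequality and (F3),
$$
\alpha\le\mathbb E_K\int_{\mathcal B_K}\mu_K\le\big(\mathbb E_K\operatorname{vol}\mathcal B_K\big)^{1/2}(C\log L)^{1/2}.
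$$
The marginal density $\int_Ep$ has a lower bound $p_0>0$ on the relatively compact set $\mathcal U$. By (2),
$$
\mathbb E_A\big[\operatorname{err}_G(A)-\operatorname{mmse}(A)\big]\ge\eta^2p_0\,\mathbb E_K\operatorname{vol}\mathcal B_K\ge\frac{\eta^2p_0\alpha^2}{C\log L}.
$$
This is the claimed bound. ∎
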